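\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Query Complexity of Regularized Wasserstein Estimators\\ and of Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic optimal transport can be estimated from a number of samples that does not depend on the supports of the measures. The usual way to do so evaluates the cost on every pair of samples. In this work, we determine the exponential order of the number of cost evaluations that are really needed. We consider the regularized Wasserstein estimator with an arbitrary cost in $[0,1]$, inner regularization $\eps$ and outer regularization $\eta\in(\eps,\infty]$, where $\eta=\infty$ is entropic optimal transport itself. We prove that $\exp((1-2\delta+o(1))/\eps)$ evaluations are necessary and sufficient to estimate the optimal value to a fixed accuracy $\delta<1/2$, as $\eps\to0$ and uniformly in $\eta$. This is the square root of the size of the matrix that the plug-in method needs. When $\eta/\eps$ is bounded, we also estimate the value to high accuracy and sample from the estimator, with a nearly optimal exponent and a polynomial dependence on the accuracy. Our algorithms simulate the dual potentials at single points, and discard most candidate partners of a point after a cheap partial simulation.
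\end{abstract}

\section{Introduction}

Entropic regularization made optimal transport a practical loss between distributions \citep{cuturi}. For measures on $n$ points, the Sinkhorn algorithm approximates this loss in time nearly linear in the $n^2$ entries of the cost matrix \citep{altschuler17}. For large supports, or for costs that are expensive to evaluate, reading the matrix is itself the obstacle. Low-rank approximation avoids it for smooth costs in low dimension \citep{altschuler19}. For general costs, one turns to stochastic methods \citep{genevay16}.

\citet{ballu} proposed to treat statistical estimation with this loss in the spirit of sublinear optimization \citep{clarkson}. Their \emph{regularized Wasserstein estimator} solves
\[
\min_{\nu}\ \OT_\eps(\mu,\nu)+\eta\KL(\nu,\beta),
\]
with sample access to a data distribution $\mu$ and a prior $\beta$. This double regularization has since been studied for barycenters \citep{chizat23,chizatvask}. For $\eta>\eps$, Ballu, Berthet and Bach give a stochastic gradient method that evaluates one cost and takes constant time per step. Their guarantee does not make the total time sublinear. For a cost of range one, it calls for $n^2e^{4/\eps}$ steps or more, up to polynomial factors in $\eps$ and $\eta$. It remains to find out how little of the cost matrix an algorithm can read.

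Statistics gives a first answer. The entropic cost between empirical measures converges at the parametric rate \citep{genevay19,mena}. For bounded costs, the constant is free of the dimension and exponential in $1/\eps$ \citep{rigollet}. One can therefore subsample, and run the Sinkhorn algorithm on the sample. This squares the sample size. In the worst case, accuracy $\delta$ requires a matrix with about $e^{2(1-2\delta)/\eps}$ entries (Remark~\ref{rem:plugin}). Without regularization, this squaring is essentially unavoidable. The transport cost on $n$ points can be estimated with $n^{2-\Omega_\delta(1)}$ evaluations \citep{bks,beretta}, but the exponent must tend to $2$ as $\delta\to0$ \citep{azarmehr}.

We show that with entropic regularization the squaring can be avoided entirely. For every fixed $\delta<1/2$, the number of cost evaluations needed to estimate the optimal value within $\delta$ is
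\[
\exp\Big(\frac{1-2\delta+o(1)}{\eps}\Big),
\]
uniformly over $\eta\in(\eps,\infty]$ (Theorem~\ref{thm:main}). The upper bound also counts samples and arithmetic operations, and it makes no assumption on the supports or on the structure of the cost. For $\OT_\eps$ itself, $e^{(1+o(1))/\eps}$ operations give accuracy $O(\eps^{1/4})$ (Theorem~\ref{thm:prices}). For the choice $\eta=2\eps$ made in the experiments of \citet{ballu}, and any $\sigma>0$, we sample from the estimator with any Kullback-Leibler error in $e^{(1+\sigma)/\eps}$ operations times a polynomial (Theorem~\ref{thm:tree}). The lower bounds are elementary, and our contribution is to match them. To our knowledge, no earlier algorithm for general bounded costs improved on the exponent of the plug-in method.

The closest techniques come from local computation of matchings and from nested simulation. \citet{cohen} sample exactly from the iterates of an entropy-based matching algorithm, with constant expected branching per round. This settles the query complexity of bounded-degree bipartite matching up to a constant factor in the exponent. \citet{meunier} use multilevel Monte Carlo for soft Bellman equations. In our problem the constant in the exponent is the whole question. Potentials have range $1/\eps$ on the logarithmic scale, and losing a constant factor in each of $1/\eps$ rounds would already be too much.

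Our first algorithm avoids this loss by raising dual prices continuously, in the manner of the Hungarian method \citep{kuhn}, through a number of random greedy matchings that does not depend on $\eps$. It uses the local simulation of greedy matchings due to \citet{nguyen}, \citet{yoshida} and \citet{behnezhad}. It rejects candidates in stages, as do the peeling tests of \citet{kapralov}, and it tunes the speeds of the prices by online gradient descent \citep{zinkevich}. Our second algorithm is meant for small $\eta$. It represents the scaling iteration of \citet{chizat18} by the recursion on Poisson trees known from the random assignment problem \citep{aldous,wastlund}, and evaluates it by a best-first search related to A$^*$ sampling \citep{maddison}.

\section{Problem Description}

\paragraph{Definitions.}
Let $\mu$ and $\beta$ be probability measures with finite supports $\X$ and $\Y$, and let $c:\X\times\Y\to[0,1]$. Any bounded cost reduces to this case by translation and scaling. For $\eps\in(0,1]$, let
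\[
\OT_\eps(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\ \E_\pi[c]+\eps\KL(\pi,\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. For $\eta\in(\eps,\infty]$, we study
\begin{equation}\label{eq:problem}
V=\min_{\nu}\ \OT_\eps(\mu,\nu)+\eta\KL(\nu,\beta),
\end{equation}
where $\nu$ ranges over all probability measures on $\Y$. We write $\nu^*$ for the minimizer and $\pi^*$ for its optimal coupling. The case $\eta=\infty$ means that $\nu^*=\beta$ and $V=\OT_\eps(\mu,\beta)$. Throughout, $\tau=\eta-\eps$, and $C$ denotes a universal constant that may change from line to line.

\paragraph{Computational problem.}
Let $Q(\eps,\eta,\delta)$ be the least expected number of evaluations of $c$, in the worst case over $(\X,\Y,\mu,\beta,c)$, with which a randomized algorithm estimates $V$ within $\delta$ with probability at least $2/3$. Our lower bounds allow $\mu$ and $\beta$ to be known. Our upper bounds use only samples, and count all \emph{operations}. An operation is a draw from $\mu$, from $\beta$ or from the uniform law, an evaluation of $c$, an arithmetic operation on reals (including $\exp$ and $\log$), or an access to a priority queue.

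\section{Dual formulations}

Since $\KL(\pi,\mu\otimes\nu)=\KL(\pi,\mu\otimes\beta)-\KL(\nu,\beta)$ for $\pi\in\Pi(\mu,\nu)$, the value $V$ is the minimum of
\[
P(\pi)=\E_\pi[c]+\eps\KL(\pi,\mu\otimes\beta)+\tau\KL(\pi_Y,\beta)
\]
over all $\pi$ with first marginal $\mu$. Let $D^*=d\pi^*/d(\mu\otimes\beta)$ and $f^*=d\nu^*/d\beta$. The next two propositions are standard convex duality, in the forms that we need. They are proved in the appendix.

Our potentials will be random. A \emph{randomized dual pair} consists of two independent pairs $(X,a)$ and $(Y,b)$, where $X\sim\mu$, $Y\sim\beta$, and $a,b$ are bounded real random variables. Set $\Theta(t)=\tau(1-e^{-t/\tau})$, with $\Theta(t)=t$ if $\tau=\infty$, and
\[
F(a,b)=\E\big[a+\Theta(b)+\eps-\eps e^{(a+b-c(X,Y))/\eps}\big].
\]
For positive random variables, write $H(f,g)=\E[f\log(f/g)-f+g]\geq0$.

\begin{prop}\label{prop:dual}
There are functions $a^*$ on $\X$ and $b^*$ on $\Y$, with $|b^*|\leq1$, such that
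\[
D^*=e^{(a^*+b^*-c)/\eps},\qquad f^*=e^{-b^*/\tau},\qquad V=\E[a^*(X)+\Theta(b^*(Y))].
\]
Every randomized dual pair satisfies $F(a,b)\leq V$. If $\tau<\infty$, it also satisfies
\[
\tau H(f^*(Y),e^{-b/\tau})\leq V-F(a,b).
\]
\end{prop}

For the second formulation, let $L=e^{1/\eps}$ and $K=e^{(1-c)/\eps}\in[1,L]$. Write $Kv(x)=\E[K(x,Y)v(Y)]$ and $K^\top u(y)=\E[K(X,y)u(X)]$. To a positive function $v$ on $\Y$ we associate the plan
\[
\pi_v(x,y)=\mu(x)\,\frac{K(x,y)v(y)}{Kv(x)}\,\beta(y).
\]

\begin{prop}\label{prop:semidual}
Let $\tau<\infty$, $v>0$ and $g=v^{-\eps/\tau}$. For every $\pi$ with marginals $\mu$ and $f\beta$,
\[
P(\pi)=1-\eps\,\E[\log Kv(X)]+\eps\KL(\pi,\pi_v)+\tau\,\E\Big[f(Y)\log\frac{f(Y)}{g(Y)}\Big].
\]
\end{prop}

\section{Stochastic Optimization Methods}

\paragraph{Rising prices.}
The first algorithm produces a randomized dual pair. Fix an integer $m\geq2$ with $m^4\leq1/\eps$, and an offset $\rho\in[-1,1]$. Let $T=m^3$ and $t_j=j/T$. We call $[t_j,t_{j+1}]$ the \emph{window} $j$, for $0\leq j<T$. Let $N\in[1/\eps,2/\eps]$ be a multiple of $T$. The multiples of $1/N$ in $[0,1]$ are called \emph{checkpoints}.

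A \emph{particle} is either a source, with location drawn from $\mu$, or a target, with location drawn from $\beta$. It carries a continuous price $z:[0,1]\to[0,1]$, with $z(0)=0$ and slope $0$ or $1$. A source at $X$ and a target at $Y$ define the dual pair
\begin{equation}\label{eq:pair}
a=1-\rho-z_X(1),\qquad b=\rho-z_Y(1).
\end{equation}
Set $U(z)=z$ for sources and $U(z)=-\Theta(\rho-z)$ for targets. Both functions are convex, and
\[
0<U'\leq M:=e^{2/\tau}\quad\text{on }(-\infty,1].
\]
To make $F(a,b)$ large, we must keep $U(z(1))$ small on average, while controlling the \emph{load}
\begin{equation}\label{eq:load}
A(t)=\E\big[e^{(t-z_X(t)-z_Y(t)-c(X,Y))/\eps}\big].
\end{equation}
A pair contributes to the growth of the load only when neither of its prices is rising. We detect such pairs through random collisions.

A run starts by drawing independent uniform thresholds $\chi_0,\dots,\chi_{T-1}$ in $(0,1)$, shared by all its particles. Given the thresholds, distinct particles are simulated independently, and \eqref{eq:load} is understood conditionally on them. Each particle keeps a number $p_j$, which is roughly the speed at which it plans to raise its price. It follows Algorithm~\ref{alg:prices}. Collisions and failures are defined below.

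\begin{algorithm}[ht]
\caption{Evolution of one particle}\label{alg:prices}
Start from $z(0)=0$ and $p_0=0$. For $j=0,\dots,T-1$:
\begin{enumerate}
\item A source \emph{withdraws} from the window if $p_j\geq\chi_j$, and a target withdraws if $p_j\geq1-\chi_j$. The particle is \emph{active} if it does not withdraw and has not failed in an earlier window.
\item If it is not active, its price has slope $1$ in the window, and $I_j=0$.
\item If it is active, its price has slope $0$ until it collides, and slope $1$ for the rest of the window. Set $I_j=1$ if it collides in the window, and $I_j=0$ otherwise.
\item With $\omega_j=U'(z(t_j))/M$, set $p_{j+1}=(p_j+I_j/m-\omega_j/m^2)_+$.
\end{enumerate}
\end{algorithm}

\paragraph{Collisions.}
These are defined by induction on $j$. Let $\xi$ denote the history of a particle up to $t_j$: its side, its location, its price $z_\xi$, its number $p_j$, and whether it has failed. Let $\Pm_X$ and $\Pm_Y$ be the laws of the histories of a source and of a target, given the thresholds, and let $\Pm=\Pm_X+\Pm_Y$. For active particles on opposite sides, set
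\[
W(\xi,\xi')=e^{(t_j-z_\xi(t_j)-z_{\xi'}(t_j)-c)/\eps},
\]
where $c$ is the cost between their locations. Set $W=0$ for all other pairs. Inside the window we use the clock $s(t)=e^{(t-t_j)/\eps}-1$. The following procedure explores a random greedy matching from one vertex.

\begin{quote}
$\textsc{Collide}(\xi,\bar s)$: go through the points $(s,\xi')$ of a new Poisson process of intensity $W(\xi,\xi')\,ds\,\Pm(d\xi')$, in increasing order of $s\in[0,\bar s]$. At each point, call $\textsc{Collide}(\xi',s)$. If that call returns ``none'', stop and return $s$. If the points are exhausted, return ``none''.
\end{quote}

An active particle runs $\textsc{Collide}(\xi,s(t_{j+1}))$, and collides at time $t$ if the result is $s(t)$. The procedure can be paused at any checkpoint $t$. The work done up to that pause is that of $\textsc{Collide}(\xi,s(t))$.

\paragraph{Drawing partners.}
The Poisson process is generated by thinning. Proposals arrive at rate $e^{(t_j-z_\xi(t_j))/\eps}$ on the clock $s$. For each proposal, draw a new particle $\xi'$ from the opposite side and a uniform variable $\upsilon\in(0,1)$, and evaluate the cost $c$ between the two locations. Simulate $\xi'$ from one checkpoint to the next, and discard it at the first checkpoint $t\in[0,t_j]$ for which
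\begin{equation}\label{eq:thin}
\upsilon>e^{-(c+z_{\xi'}(t))/\eps}.
\end{equation}
Keep it if it is never discarded and is active in window $j$. Prices do not decrease, so the points that are kept have the required intensity. Most proposals are discarded early, while their simulation is still cheap.

\paragraph{Budgets.}
Let $G_j=(C_0N^4)^{j+1}$, with $C_0$ a large universal constant. While a particle advances from $t-1/N$ to a checkpoint $t$ in window $j$, the total work of its call to \textsc{Collide} in this window is limited to $\frac12G_{j+1}e^{t/\eps}$. This includes the recursive calls and the simulation of all proposals. If the limit is reached, the call is aborted and the particle \emph{fails}. Its price then has slope $1$ from time $t-1/N$ to time $1$. The recursive calls of \textsc{Collide} within window $j$ have no limit of their own. In the analysis, $I_j$ and the collision time always refer to the result that the call would have had without the abort.

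\paragraph{Poisson trees.}
The constant $M$ is large for small $\eta$, and we then use a second algorithm. Let $\eta<\infty$ and $\delta\in(0,1]$, and set
\begin{equation}\label{eq:params}
\alpha=\frac\eta\eps,\quad \theta=1-\frac1\alpha,\quad r=\log\frac{20(1+\eta)}{\delta},\quad B=re^{r\alpha},\quad n=\lceil2r\alpha\rceil,\quad k_*=\lceil\log_2(2B^2L)\rceil .
\end{equation}
For a \emph{level} $k\in\{0,\dots,k_*\}$, let $\lambda_k=2^{k-k_*}$.

Consider a random tree whose nodes have locations in $\Y$ at even heights and in $\X$ at odd heights. A node of height $d\geq1$ has one child for each point $E_i$ of a Poisson process of rate one on $(0,\infty)$. The children have height $d-1$, independent locations drawn from $\mu$ or $\beta$, and independent subtrees. Let $K_i$ be the value of $K$ between the node and child $i$. Set $Z^k=1$ at height $0$. At height $d\geq1$, set
\begin{equation}\label{eq:tree}
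R^k=\min\Big\{B,\ \min_i\frac{E_i}{\lambda_kK_iZ^k_i}\Big\},\qquad Z^k=\frac{(R^k)^{\theta_d}}{\Gamma(1+\theta_d)},
\end{equation}
where $Z_i^k$ is the value of child $i$, and $\theta_d$ equals $1$ for odd $d$ and $\theta$ for even $d$.

By the mapping theorem for Poisson processes, the ratios in \eqref{eq:tree} form a Poisson process of rate $S^k=\lambda_k\E[K_iZ_i^k]$, given the location of the node. The children are attached to its points as independent marks, with law biased by $K_iZ_i^k$. In particular, with $\Ex$ a standard exponential variable,
\begin{equation}\label{eq:law}
R^k\ \text{has the law of}\ \min\{B,\Ex/S^k\}.
\end{equation}
Without the cap $B$, the means of $Z^{k_*}$ would thus follow exactly the scaling iteration $u=1/Kv$, $v=(K^\top u)^{-\theta}$.

\paragraph{Lazy evaluation.}
Only the level $k_*$ is wanted. The lower levels provide cheap upper bounds on it. By induction on the height, $Z^k$ is nonincreasing in $k$ and $\lambda_kZ^k$ is nondecreasing in $k$. Indeed, these properties for the children make $R^k$ nonincreasing and $\lambda_kR^k$ nondecreasing, and $\theta_d\in(0,1]$. Hence
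\begin{equation}\label{eq:nest}
Z^k\leq Z^l\leq2^{k-l}Z^k\qquad(l\leq k).
\end{equation}
Since $1/2\leq\Gamma\leq1$ on $[1,2]$, we have $Z^k\leq2B$. Children with $E_i>2^k$ therefore have ratios larger than $B$, and can be ignored. By \eqref{eq:nest}, the keys in Algorithm~\ref{alg:tree} are lower bounds on the ratios in \eqref{eq:tree}, so the algorithm is correct. The tree is generated on demand, and the part already generated is stored.

\begin{algorithm}[ht]
\caption{Evaluation of a node at level $k$}\label{alg:tree}
At height $0$, return $Z^k=1$. Otherwise:
\begin{enumerate}
\item For each child with $E_i\leq2^k$, evaluate $K_i$, set $l_i=0$, and compute $Z_i^0$ recursively. Put the child in a priority queue with key $E_i/(\lambda_kK_iZ_i^{l_i})$.
\item If no key is smaller than $B$, return $R^k=B$ and the corresponding $Z^k$.
\item Take the child $i$ with the smallest key. If $l_i=k$, return this key as $R^k$, the corresponding $Z^k$, and the \emph{winner} $i$.
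\item Otherwise increase $l_i$ by one, compute $Z_i^{l_i}$ recursively, update the key, and go to step 2.
\end{enumerate}
\end{algorithm}

\section{Results}

\subsection{Complexity bounds}

\begin{thm}\label{thm:main}
For every $\delta\in(0,1/2)$,
\[
\lim_{\eps\to0}\ \sup_{\eta\in(\eps,\infty]}\ \big|\eps\log Q(\eps,\eta,\delta)-(1-2\delta)\big|=0 .
\]
The upper bound holds for the total number of operations, with only sample access to $\mu$ and $\beta$.
\end{thm}

The upper bound combines two nonasymptotic results. The first one covers entropic optimal transport, for which $M=1$.

\begin{thm}\label{thm:prices}
Let $\eta\in(\eps,\infty]$, let $M=e^{2/\tau}$, and let $m\geq2$ be an integer with $m^4\leq1/\eps$. With probability at least $0.9$, one can estimate $V$ within $21M/m$ using at most
\[
e^{1/\eps}\,\eps^{-Cm^3}
\]
operations. If $\eta<\infty$, one obtains on the same event a sampler for a measure $\hat\nu$ with $\KL(\nu^*,\hat\nu)\leq23M/(m\tau)$. A draw takes at most $Me^{1/\eps}\eps^{-Cm^3}$ expected operations.
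\end{thm}

With $m=\lfloor\eps^{-1/4}\rfloor$, this estimates $\OT_\eps(\mu,\beta)$ within $O(\eps^{1/4})$ in $e^{(1+o(1))/\eps}$ operations.

\begin{thm}\label{thm:tree}
Let $\eta\in(\eps,\infty)$ and $\delta,\sigma\in(0,1]$. With probability at least $0.9$, one can estimate $V$ within $\delta$ using an expected number of operations at most
\[
e^{(1+\sigma)/\eps}\,\Big(\frac{20(1+\eta)}{\delta}\Big)^{C(\eta/\eps)\log(2/\sigma)} .
\]
If $\delta\leq\eps$, the same expected number of operations gives a draw from a plan $\hat\pi$, with marginals $\mu$ and $\hat\nu$, such that
$\KL(\nu^*,\hat\nu)\leq\KL(\pi^*,\hat\pi)\leq\delta/\eps$.
\end{thm}

The proofs rest on five lemmas, which are established in the appendix. The first three concern Algorithm~\ref{alg:prices}. Lemma~\ref{lem:greedy} is an exact mean-field counterpart of the average-case bounds of \citet{yoshida} and \citet{behnezhad}. It says that, on average, the recursion in \textsc{Collide} costs exactly what is saved by stopping early.

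\begin{lem}\label{lem:greedy}
Fix the thresholds and a window. Let $\kappa(\xi)$ be the expected work per unit of clock spent on generating the Poisson process of $\xi$. Let $w_{\bar s}(\xi)$ be the expected work of $\textsc{Collide}(\xi,\bar s)$, including its recursive calls. Then
\[
\int w_{\bar s}\,d\Pm=\bar s\int\kappa\,d\Pm .
\]
\end{lem}

\begin{lem}\label{lem:work}
For every value of the thresholds, the following hold.
\begin{enumerate}
\item $A(t)\leq1+T$ for all $t\in[0,1]$.
\item Simulating a particle up to a checkpoint $t\leq t_j$ takes at most $G_je^{t/\eps}$ operations.
\item The failure probabilities of a source and of a target sum to at most $1/N$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:opt}
Let $V_\rho=\E[a+\Theta(b)]$ for the pair \eqref{eq:pair}, where the expectation includes the thresholds. There is a multiple $\rho$ of $1/m$ in $[-1,1]$ such that $V_\rho\geq V-20M/m$.
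\end{lem}

The last two lemmas concern Algorithm~\ref{alg:tree}, with the parameters \eqref{eq:params}.

\begin{lem}\label{lem:calls}
For every $\sigma\in(0,1]$ and every location, evaluating a node of height $d$ at level $k$ makes at most $(10/\sigma)^d\,2^{(1+\sigma)k}$ calls in expectation.
\end{lem}

\begin{lem}\label{lem:bias}
Let $\hat v(y)$ be the mean of $Z^{k_*}$ at a node of height $2n$ located at $y$. There is a positive function $v$ on $\Y$ with $B\,Kv\geq r$ and
\[
\eps\|\log\hat v-\log v\|_\infty\leq\frac{\delta}{20},\qquad
\big|1-\eps\,\E[\log Kv(X)]-V\big|\leq\frac{4\delta}{20},\qquad
\eps\KL(\pi^*,\pi_v)\leq\frac{6\delta}{20}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
Given the thresholds, \eqref{eq:pair} is a randomized dual pair. Let $F_\rho$ be the mean of $F(a,b)$ over the thresholds, so that $F_\rho=V_\rho+\eps-\eps\,\E A(1)$. Proposition~\ref{prop:dual}, Lemma~\ref{lem:work} and $\eps T\leq1/m$ give
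\begin{equation}\label{eq:sandwich}
V_\rho-1/m\leq F_\rho\leq V .
\end{equation}
For each of the $2m+1$ offsets in Lemma~\ref{lem:opt}, average $a+\Theta(b)$ over $Cm^2\log m$ independent runs. This variable lies in an interval of length $2M$. By Hoeffding's inequality, all averages are within $M/m$ of their means with probability at least $0.9$. Return the largest average. By \eqref{eq:sandwich} and Lemma~\ref{lem:opt}, its error is at most $21M/m$. A run takes $O(G_Te^{1/\eps})$ operations by Lemma~\ref{lem:work}, and $G_T\leq\eps^{-Cm^3}$.

On the same event, the selected offset satisfies $V_\rho\geq V-22M/m$, so $V-F_\rho\leq23M/m$. Let $\tau<\infty$ and $g(y)=\E[e^{-b/\tau}\mid Y=y]$. Since $H$ is convex in its second argument, Proposition~\ref{prop:dual} gives $\tau H(f^*,g)\leq23M/m$. For $\hat\nu=g\beta/\E g$,
\[
H(f^*,g)=\KL(\nu^*,\hat\nu)+(\E g-1-\log\E g)\geq\KL(\nu^*,\hat\nu).
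\]
To sample from $\hat\nu$, simulate a target with new thresholds, and accept its location with probability $e^{(z(1)-1)/\tau}\geq1/M$. Repeat until a location is accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Evaluate at level $k_*$ a root of height $2n+1\leq6r\alpha$, located at $X\sim\mu$. Each call accounts for $O(1)$ operations. By Lemma~\ref{lem:calls}, the expected work is at most
\[
C(10/\sigma)^{6r\alpha}(4B^2L)^{1+\sigma}\leq L^{1+\sigma}e^{Cr\alpha\log(2/\sigma)} .
\]
This is the announced bound, and it absorbs a further factor $O(\delta^{-2})$.

By \eqref{eq:law}, the result $R=R^{k_*}$ has the law of $\min\{B,\Ex/K\hat v(X)\}$. Consider $1+\eps(\log R+\gamma)$, where $\gamma=-\E\log\Ex$ is Euler's constant. Replacing $\hat v$ by $v$ changes this variable by at most $\delta/20$. Since $B\,Kv\geq r$, removing the cap then changes its mean by at most
\[
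\eps\int_r^\infty\frac{e^{-s}}{s}\,ds\leq\eps e^{-r}\leq\frac\delta{20}.
\]
After these two changes the mean is $1-\eps\,\E\log Kv(X)$. The bias is therefore at most $6\delta/20$. The function $\log K\hat v$ has oscillation at most $1/\eps$, and capping does not increase a variance. The variance is thus at most $\eps^2\pi^2/6+1/4\leq2$. By Chebyshev's inequality, an average of $\lceil80/\delta^2\rceil$ copies is accurate enough.

Now let $\delta\leq\eps$. Draw $X$ once, and evaluate independent trees at $X$ until there is a winner. Each attempt succeeds with probability at least $1-e^{-1}$, because $B\,K\hat v\geq re^{-1/20}\geq1$. Wald's identity then bounds the expected work. The location of the winner has law proportional to $K(X,y)\hat v(y)\beta(y)$, so the output has law $\hat\pi=\pi_{\hat v}$. Finally,
\[
\KL(\pi^*,\pi_{\hat v})\leq\KL(\pi^*,\pi_v)+2\|\log\hat v-\log v\|_\infty\leq\delta/\eps,
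\]
and taking marginals does not increase the divergence.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\delta'\in(0,\delta)$ and $\sigma\in(0,1]$. Choose $\eta_0\in(0,1]$ with $C\eta_0\log(2/\sigma)\log(40/\delta')\leq\sigma$, where $C$ is the constant of Theorem~\ref{thm:tree}. For $\eta\leq\eta_0$, that theorem gives accuracy $\delta'$ in $e^{(1+2\sigma)/\eps}$ operations. For $\eta>\eta_0$ and $\eps\leq\eta_0/2$, we have $M\leq e^{4/\eta_0}$, and Theorem~\ref{thm:prices} gives accuracy $\delta'$ with a fixed $m$. Hence, for all small enough $\eps$ and all $\eta>\eps$, accuracy $\delta'$ takes at most $e^{(1+2\sigma)/\eps}$ operations.

Let $\bar c=1-2\delta+2\delta'$, and let $\bar V$ be the value of \eqref{eq:problem} for the cost $\min\{c,\bar c\}$. Then $\bar V\leq V\leq\bar V+2(\delta-\delta')$. After dividing this cost, $\eps$ and $\eta$ by $\bar c$, we can estimate $\bar V$ within $\delta'$ in $O(e^{(1+2\sigma)\bar c/\eps})$ operations. Adding $\delta-\delta'$ gives an estimate of $V$ within $\delta$. Since $\sigma$ and $\delta'$ are arbitrarily small, the upper bound follows.
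\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $n_0$ be the largest integer smaller than $e^{(1-2\delta)/\eps}$, and let $\mu=\beta$ be uniform on $\mathbb{Z}/n_0\mathbb{Z}$. The constant cost $1$ has value $1$. For a shift $s$, the cost $c_s(x,y)=\one\{y\neq x+s\}$ has value at most $\eps\log n_0<1-2\delta$, as the coupling $y=x+s$ shows. An algorithm must therefore distinguish $c_s$ from the constant cost, with advantage at least $1/3$.

Run it on both costs with the same random choices. The two executions agree unless the one on the constant cost queries a pair with $y-x=s$. If that execution makes $q$ queries in expectation and $s$ is uniform, this has probability at most $q/n_0$. Hence $Q(\eps,\eta,\delta)\geq n_0/3$.
\end{proof}

\begin{rem}\label{rem:plugin}
For the cost $c_s$, draw $k$ samples from each measure. The expected fraction of source samples whose partner is among the target samples is at most $k/n_0$. The plug-in value is at least one minus this fraction. It is thus below $1-\delta$ with probability at most $k/(\delta n_0)$, and the plug-in method needs a matrix with $\Omega(\delta^2n_0^2)$ entries.
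\end{rem}

\begin{rem}
For bounded $\eta/\eps$, the exponent in Theorem~\ref{thm:tree} is nearly optimal for sampling too. Take $n_0=\lfloor3^{-\eta/\eps}L\rfloor$, and let $\Y$ consist of two copies of $\X=\mathbb{Z}/n_0\mathbb{Z}$, with uniform measures. Use the cost $c_s$ on one copy and $1$ on the other. By symmetry $a^*$ is constant, so \eqref{eq:bstar} below gives $f^*\propto(K^\top1)^{\eps/\eta}$. The first copy then has $\nu^*$-mass at least $3/4$. By Pinsker's inequality, a sampler with $\KL(\nu^*,\hat\nu)\leq1/72$ selects it with probability at least $2/3$. On the constant cost, one of the two copies is selected with probability at most $1/2$. The argument above shows that $n_0/6$ evaluations are needed.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} fails if $\eta/\eps$ is a constant smaller than one. Let $\X$ be a single point, let $\beta$ be uniform on $n_0$ points, and hide one zero in an otherwise constant cost. Then $V\leq\eta\log n_0$, and $\Omega(e^{(1-2\delta)/\eta})$ evaluations are needed. The threshold $\eta=\eps$, which \citet{ballu} meet as a condition for their saddle point problem to be convex-concave, is thus also a threshold for the complexity.
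\end{rem}

\section{Conclusion}

At any fixed accuracy, we have determined the exponential order of the number of cost evaluations needed for regularized Wasserstein estimation and for entropic optimal transport. The exponent is half that of the plug-in method. The lower-order factors in our bounds are large, and we make no claim about practical performance. For $\eta$ of order one or larger, our nearly optimal bound reaches accuracy $O(\eps^{1/4})$, and we do not know whether the same exponent holds at accuracies below $\eps$. Barycenters of several measures and constrained families of measures are not covered, because their dual objectives do not separate over individual prices.

\appendix
\section{Proofs of technical results}

We use the Mecke formula \citep[Theorem 4.1]{last}. For a Poisson process $\mathcal N$ of intensity $\iota$ and a nonnegative measurable $\varphi$, it states that
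\[
\E\sum_{x\in\mathcal N}\varphi(x,\mathcal N)=\int\E\,\varphi(x,\mathcal N\cup\{x\})\,\iota(dx).
\]

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The function $P$ is continuous and strictly convex on its compact domain. Its minimizer has positive entries, since $t\log t$ has slope $-\infty$ at $0$. For $\tau<\infty$, the Lagrange conditions read $c+\eps\log D^*+\tau\log f^*=a^*(x)$ for some function $a^*$, and we set $b^*=-\tau\log f^*$. For $\tau=\infty$, we take for $b^*$ the multiplier of the second marginal constraint. In both cases $D^*$ and $f^*$ have the stated form. Integrating $D^*$ in $x$ gives
\begin{equation}\label{eq:bstar}
(1/\eps+1/\tau)\,b^*(y)=-\log\E\big[e^{(a^*(X)-c(X,y))/\eps}\big],
\end{equation}
so $b^*$ has oscillation at most one. If $\tau<\infty$, then $\E e^{-b^*/\tau}=1$ forces $\min b^*\leq0\leq\max b^*$. If $\tau=\infty$, we obtain this by moving a constant from $b^*$ to $a^*$. Hence $|b^*|\leq1$.

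For a randomized dual pair, independence gives $\E[D^*a]=\E[a]$ and $\E[D^*b]=\E[f^*b]$. Expanding the right-hand side therefore shows that
\[
V-F(a,b)=\eps H\big(D^*,e^{(a+b-c)/\eps}\big)+\tau H\big(f^*,e^{-b/\tau}\big),
\]
where the last term is absent if $\tau=\infty$. This proves both inequalities. Taking $(a,b)=(a^*,b^*)$ gives the formula for $V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:semidual}]
Since $\eps\log K=1-c$ and $-\eps\log v=\tau\log g$, we have
\[
\eps\KL(\pi,\pi_v)=\eps\KL(\pi,\mu\otimes\beta)-1+\E_\pi[c]+\tau\E[f\log g]+\eps\,\E\log Kv(X).
\]
Substitute this in the definition of $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Write $W\varphi(\xi)=\int W(\xi,\xi')\varphi(\xi')\Pm(d\xi')$. The kernel is bounded and symmetric. Clock values decrease along the recursion, so the expected number of calls at depth $d$ is at most $(\bar s\|W1\|_\infty)^d/d!$. The procedure thus terminates almost surely. The budgets of the earlier windows make $\kappa$ bounded, so $w_s$ is bounded too. The constant overhead of a recursive call is charged to the proposal that creates it, as part of $\kappa$. That of the initial call is counted separately.

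Let $q_s(\xi)$ be the probability that $\textsc{Collide}(\xi,s)$ returns ``none''. Mark each Poisson point with the outcome of its recursive call. The points whose call returns ``none'' form a Poisson process of rate $Wq_s(\xi)$. A proposal at clock $s$ is processed exactly when there is no earlier such point. By the Mecke formula,
\begin{equation}\label{eq:ode}
\partial_sq_s=-q_s\,Wq_s,\qquad \partial_sw_s=q_s\,(\kappa+Ww_s),\qquad q_0=1,\quad w_0=0 .
\end{equation}
Consider
\[
\mathcal G(s)=\int\Big[w_s\big(1+(\bar s-s)Wq_s\big)+(\bar s-s)\,\kappa\,q_s\Big]d\Pm .
\]
When we differentiate using \eqref{eq:ode}, the terms in $\kappa$ cancel, and
\[
\mathcal G'(s)=\int\big[q_s\,Ww_s-w_s\,Wq_s\big]d\Pm+(\bar s-s)\int\big[(q_s\,Wq_s)\,Ww_s-w_s\,W(q_s\,Wq_s)\big]d\Pm .
\]
Both integrals vanish by the symmetry of $W$. The lemma is the identity $\mathcal G(\bar s)=\mathcal G(0)$.
\end{proof}

For the next two proofs, define the \emph{collision measure} of window $j$ by
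\begin{equation}\label{eq:coll}
\Lambda_j(d\xi,d\xi',dt)=q_{s(t)}(\xi)\,q_{s(t)}(\xi')\,W(\xi,\xi')\,s'(t)\ \Pm_X(d\xi)\,\Pm_Y(d\xi')\,dt,\qquad t\in[t_j,t_{j+1}].
\end{equation}
By \eqref{eq:ode}, its marginal in $(\xi,t)$ is the joint law of the history and the collision time of a source, restricted to the event $I_j=1$. Its marginal in $(\xi',t)$ is the same law for a target. In particular, its mass is at most one. For active particles on opposite sides,
\begin{equation}\label{eq:rate}
W(\xi,\xi')\,s'(t)=\eps^{-1}e^{(t-z_\xi(t_j)-z_{\xi'}(t_j)-c)/\eps}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:work}]
1. In window $j$, let $\tilde z$ be the price that a particle would have if its call in this window were never aborted. Then $\tilde z\leq z$, with equality at $t_j$. Take an independent source and target. The function
\[
t\mapsto e^{(t-\tilde z_X(t)-\tilde z_Y(t)-c)/\eps}
\]
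has a nonpositive derivative unless both particles are active and neither has collided. In that case its derivative is \eqref{eq:rate}. Given two active histories, that case has probability $q_{s(t)}(\xi)q_{s(t)}(\xi')$. So $A(t)-A(t_j)$ is at most the mass of $\Lambda_j$, which is at most one. Since $A(0)\leq1$, the claim follows.

2. We use induction on $j$. The case $j=0$ only requires drawing a location. For $t\in(t_j,t_{j+1}]$, the budget bounds the work by
\[
G_je^{t_j/\eps}+\tfrac12G_{j+1}e^{t/\eps}+CN\leq G_{j+1}e^{t/\eps},
\]
provided that $C_0$ is large enough.

3. Consider a proposal in window $j$. By \eqref{eq:thin}, it is simulated from a checkpoint $t<t_j$ to the next one with conditional probability $e^{-(c+z_{\xi'}(t))/\eps}$. By item 2 and $N\eps\geq1$, this step costs at most $CG_je^{t/\eps}$. Proposals arrive at rate $e^{(t_j-z_\xi(t_j))/\eps}\leq e^{(t_j-z_\xi(t))/\eps}$. Summing over both sides and over the checkpoints,
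\[
\int\kappa\,d\Pm\leq Ce^{t_j/\eps}+C\sum_{t<t_j}G_je^{t/\eps}\,e^{(t_j-t)/\eps}A(t)\leq CN^2G_je^{t_j/\eps},
\]
where we used item 1 and $T\leq N$. Now let $t$ be a checkpoint in $(t_j,t_{j+1}]$. Lemma~\ref{lem:greedy} and $s(t)\leq e^{(t-t_j)/\eps}$ give
\[
\int w_{s(t)}\,d\Pm\leq CN^2G_je^{t/\eps}.
\]
The constant $C$ does not depend on $C_0$. By Markov's inequality, the probabilities of failing in the step that ends at $t$ sum over the two sides to at most $2C/(C_0N^2)\leq1/N^2$. There are $N$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
For a quantity attached to a particle, let $\langle\cdot\rangle$ be its expectation for a source plus its expectation for a target, thresholds included. Thus $V_\rho=1-\rho-\langle U(z(1))\rangle$.

\emph{Reference prices.} Let $\rho^*=\eps\log\E e^{b^*(Y)/\eps}\in[-1,1]$, and take a multiple $\rho$ of $1/m$ in $[-1,1]$ with $|\rho-\rho^*|\leq1/m$. Define
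\[
z^\circ(x)=1-\rho-a^*(x),\qquad z^\circ(y)=\rho-b^*(y),\qquad z^*=z^\circ+1/m .
\]
Then $V=1-\rho-\langle U(z^\circ)\rangle$. From $\E D^*=1$ and $c\leq1$ we get $\E e^{a^*(X)/\eps}\leq e^{(1-\rho^*)/\eps}$. Hence $\E e^{-z^*/\eps}\leq1$ on each side, and the negative part $(z^*)_-$ has mean at most $\eps$ on each side.

At time $t$, a particle can still reach any final price in $[z(t),z(t)+1-t]$. Let $\hat z(t)$ be the projection of its reference price $z^*$ on this interval. Then $\hat z(1)=z(1)$, while $\hat z(0)\leq1$ and $\hat z(0)\leq z^\circ+1/m+(z^*)_-$. It follows that
\begin{equation}\label{eq:start}
\langle U(\hat z(0))\rangle\leq\langle U(z^\circ)\rangle+4M/m .
\end{equation}
It remains to show that $U(\hat z)$ increases little on average.

\emph{Growth of $U(\hat z)$.} For $t<1$, set
\[
\ell(t)=\one\{z^*\leq z(t)\},\qquad h(t)=\one\{z^*\geq z(t)+1-t\},\qquad \omega(t)=U'(z(t))/M .
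\]
These functions are nondecreasing with values in $[0,1]$, and $\ell+h\leq1$. We have $\hat z=z$ when $\ell=1$, $\hat z=z+1-t$ when $h=1$, and $\hat z=z^*$ otherwise. Since $U'$ is nondecreasing and $z'\leq1$, almost everywhere
\[
\frac{d}{dt}U(\hat z)\leq M\omega\,\big[\ell z'-h(1-z')\big].
\]
Write $\ell_j=\ell(t_j)$ and $h_j=h(t_j)$, and let $\Delta_j$ be the mean slope of $z$ in window $j$. We integrate, using that $\omega h$ is nondecreasing and that $\omega\ell$ has total increase at most one:
\[
U(\hat z(1))-U(\hat z(0))\leq\frac MT\Big(1+\sum_j\omega_j\big[(\ell_j+h_j)\Delta_j-h_j\big]\Big).
\]
Moreover,
\[
\Delta_j\leq\one\{\text{withdraws from window }j\}+I_j+\one\{\text{fails at some time}\}.
\]
The threshold $\chi_j$ is independent of the history up to $t_j$. Given this history, the particle withdraws with probability $\min\{p_j,1\}\leq p_j$. Set
\[
\Phi_j=\ell_jp_j-h_j(1-p_j).
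\]
With item 3 of Lemma~\ref{lem:work} and $T\leq N$, we obtain
\begin{equation}\label{eq:growth}
\big\langle U(\hat z(1))-U(\hat z(0))\big\rangle\leq\frac MT\Big(3+\Big\langle\sum_jI_j\Big\rangle+\Big\langle\sum_j\omega_j\Phi_j\Big\rangle\Big).
\end{equation}

\emph{A regret bound for each particle.} A collision requires $p_j<1$, so $p_j\leq2$ for all $j$. Summing $p_{j+1}\geq p_j+I_j/m-1/m^2$ gives
\begin{equation}\label{eq:few}
\sum_jI_j\leq2m+m^2\leq2m^2 .
\end{equation}
Let $g_j=\omega_j/m^2-I_j/m$. Then $p_{j+1}=(p_j-g_j)_+$ and $\sum_jg_j^2\leq T/m^4+2\leq3$. The indicators $\ell$ and $h$ are nondecreasing and mutually exclusive. Hence there are $j_0\leq T$ and $\bar p\in\{0,1\}$ such that $\Phi_j=0$ for $j<j_0$ and $\Phi_j=p_j-\bar p$ for $j\geq j_0$. We sum the inequality
\[
(p_{j+1}-\bar p)^2\leq(p_j-\bar p)^2-2g_j(p_j-\bar p)+g_j^2
\]
over $j\geq j_0$, and find $\sum_jg_j\Phi_j\leq(4+3)/2\leq4$. On every trajectory, therefore,
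\begin{equation}\label{eq:regret}
\sum_j\omega_j\Phi_j\leq4m^2+m\sum_jI_j\Phi_j .
\end{equation}

\emph{Cancellation between the two sides of a collision.} For a particle that collides at time $t$ in window $j$, let
\[
\tilde h=\one\{z^*\geq z(t_j)+1-t\},\qquad \tilde\Phi=\ell_jp_j-\tilde h(1-p_j).
\]
Then $\Phi_j-\tilde\Phi\leq\tilde h-h_j$. The case $\tilde h>h_j$ occurs in at most one collision of a given particle. Indeed, after such a collision, either the particle has failed and never collides again, or $h(t)=1$ and $h$ stays equal to one. The two marginals of \eqref{eq:coll} thus give
\[
\Big\langle\sum_jI_j\Phi_j\Big\rangle\leq2+\E\sum_j\int(\tilde\Phi_X+\tilde\Phi_Y)\,d\Lambda_j ,
\]
where the subscripts refer to the source and the target, and $\E$ is over the thresholds.

Call a triple $(\xi,\xi',t)$ \emph{good} if
\[
z^*_X+z^*_Y\geq z_X(t_j)+z_Y(t_j)+1-t .
\]
For a good triple, $\ell_X=1$ implies $\tilde h_Y=1$, and $\ell_Y=1$ implies $\tilde h_X=1$. Under $\Lambda_j$ both particles are active, so $p_X+p_Y<\chi_j+(1-\chi_j)=1$. Consequently
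\[
\tilde\Phi_X+\tilde\Phi_Y=\big[\ell_Xp_X-\tilde h_Y(1-p_Y)\big]+\big[\ell_Yp_Y-\tilde h_X(1-p_X)\big]\leq0 .
\]
For any other triple, $\tilde\Phi_X+\tilde\Phi_Y\leq2$, and
\[
t-z_X(t_j)-z_Y(t_j)<1-z^*_X-z^*_Y=a^*+b^*-2/m .
\]
The rate \eqref{eq:rate} is then at most $\eps^{-1}e^{-2/(m\eps)}D^*$. Since $\E D^*=1$ and $1/(m\eps)\geq\eps^{-3/4}$, the total mass of these triples over all windows is at most $\eps^{-1}\exp(-2\eps^{-3/4})\leq1$. We conclude that $\langle\sum_jI_j\Phi_j\rangle\leq4$.

By \eqref{eq:regret}, $\langle\sum_j\omega_j\Phi_j\rangle\leq8m^2+4m\leq10m^2$. By \eqref{eq:few}, $\langle\sum_jI_j\rangle\leq4m^2$. The right-hand side of \eqref{eq:growth} is thus at most $15M/m$. With \eqref{eq:start}, this gives $V-V_\rho\leq19M/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calls}]
Let $J^k$ be the number of calls made to evaluate a node at level $k$, including the initial call, with no reuse of earlier results. It is a function of the subtree of the node. All expectations are conditional on the location of the node. At level $0$, one child is evaluated on average, so $\E J^0=d+1$ at height $d$.

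Let $A_d=(10/\sigma)^d$. We prove by induction on $d$ that, for all $k$ and all locations,
\begin{equation}\label{eq:induction}
\E[J^k]\leq A_d2^{(1+\sigma)k},\qquad \E[J^kZ^k]\leq A_d2^{(1+\sigma)k}\,\E[Z^k].
\end{equation}
This is clear for $d=0$. Let $d\geq1$. A key selected in step 3 is smaller than $B$ and is a lower bound on all the ratios, so it is at most $R^k$. Child $i$ is therefore evaluated at a level $l\geq1$ only if $E_i\leq\lambda_kK_iZ_i^{l-1}R^k$. By \eqref{eq:nest},
\[
J^k\leq1+\sum_iJ_i^0\,\one\{E_i\leq2^k\}+\sum_{l=1}^k\sum_iJ_i^l\,\one\{E_i\leq2\lambda_kK_iZ_i^lR^k\}.
\]
Write $R=R^k$, multiply by $R^\vartheta$ with $\vartheta\in[0,1]$, and apply the Mecke formula to the process of children. Each term is nondecreasing in $R$, and adding a child can only decrease $R$. We may thus replace $R$ by its value without the added child, which is independent of that child. Integrating over the position $E_i$ of the added child gives
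\begin{equation}\label{eq:mecke}
\E[J^kR^\vartheta]\leq(1+2^kd)\,\E[R^\vartheta]+2\,\E[R^{1+\vartheta}]\sum_{l=1}^k\lambda_k\E[K_iJ_i^lZ_i^l].
\end{equation}
The induction hypothesis, applied at the location of the child, and \eqref{eq:nest} yield
\[
\lambda_k\E[K_iJ_i^lZ_i^l]\leq A_{d-1}2^{(1+\sigma)l}\,2^{k-l}S^k .
\]
By \eqref{eq:law},
\[
S^k\,\E[R^{1+\vartheta}]=(1+\vartheta)\int_0^Bt^\vartheta S^ke^{-S^kt}\,dt\leq2\,\E[R^\vartheta].
\]
Also $\sum_{l\leq k}2^{\sigma(l-k)}\leq(1-2^{-\sigma})^{-1}\leq2/\sigma$. Hence \eqref{eq:mecke} is at most
\[
\big(d+1+8A_{d-1}/\sigma\big)\,2^{(1+\sigma)k}\,\E[R^\vartheta]\leq A_d2^{(1+\sigma)k}\,\E[R^\vartheta].
\]
The choices $\vartheta=0$ and $\vartheta=\theta_d$ give \eqref{eq:induction}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\zeta=e^{-r}$, so that $\zeta\leq1/20$ and $\tau\zeta\leq\delta/20$. For $\vartheta\in(0,1]$, define
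\[
\Psi_\vartheta(S)=\E\big[\min\{B,\Ex/S\}^\vartheta\big]/\Gamma(1+\vartheta).
\]
By \eqref{eq:law}, $\hat v$ is obtained from the constant $1$ by $n$ iterations of the map
\[
v\mapsto\Psi_\theta\big(K^\top\Psi_1(Kv)\big).
\]

\emph{Convergence.} The function $\log\Psi_\vartheta$ is $\vartheta$-Lipschitz in $\log S$. The map is therefore a $\theta$-contraction for the distance $\|\log v-\log v'\|_\infty$. Let $v$ be its fixed point, and set
\[
S=Kv,\qquad u=\Psi_1(S)=\frac{1-e^{-BS}}{S},\qquad S'=K^\top u .
\]
Since $u\leq B$, we have $S'\leq LB$. Restricting to the event $\Ex\geq1$ gives $v\geq(eLB)^{-1}$, and we also have $v\leq2B$. Thus
\[
\eps\|\log v\|_\infty\leq\eps+1+\eps\log r+r\eta\leq3r(1+\eta).
\]
As $\theta^n\leq e^{-n/\alpha}\leq\zeta^2$ and $3r\zeta\leq1$, we get $\eps\|\log\hat v-\log v\|_\infty\leq(1+\eta)\zeta=\delta/20$.

\emph{Effect of the cap.} Let $w=v^{1/\theta}$ and $g=v^{-\eps/\tau}=w^{-1/\alpha}$, so that $v=wg$. Dropping the cap shows that $wS'\leq1$. In the other direction, $\min\{B,\Ex/S'\}\geq\min\{\Ex,r\}\min\{B/r,1/S'\}$, and
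\[
\frac{\E[\min\{\Ex,r\}^\theta]}{\Gamma(1+\theta)}=1-\frac{1}{\Gamma(1+\theta)}\int_r^\infty\theta s^{\theta-1}e^{-s}ds\geq1-2\theta\zeta\geq(1-2\zeta)^\theta .
\]
Since $B/r=\zeta^{-\alpha}$, this gives $w\geq(1-2\zeta)\min\{\zeta^{-\alpha},1/S'\}$. Where the minimum is $1/S'$, we have $(1-2\zeta)g\leq wS'g=vS'$. Elsewhere, $(1-2\zeta)g\leq\zeta$. Moreover $\E[vS']=\E[uS]\leq1$. Therefore
\begin{equation}\label{eq:gmass}
\E g\leq\frac{1+\zeta}{1-2\zeta}\leq e^{4\zeta}.
\end{equation}
By $K\geq1$ and Jensen's inequality, $S\geq\E v=\E[g^{1-\alpha}]\geq(\E g)^{1-\alpha}\geq e^{-\alpha}$. Hence $BS\geq r$, as claimed, and $uS\geq1-\zeta$. The density $f$ of the second marginal of $\pi_v$ then satisfies
\begin{equation}\label{eq:fg}
f=v\,K^\top(1/S)\leq\frac{vS'}{1-\zeta}\leq e^{2\zeta}g .
\end{equation}

\emph{Duality.} Let $V^\circ=1-\eps\,\E\log S$. Proposition~\ref{prop:semidual} at $\pi_v$, with \eqref{eq:fg}, gives $V\leq V^\circ+2\tau\zeta$. At $\pi^*$, we use $\E[f^*\log(f^*/g)]\geq-\log\E g$ and \eqref{eq:gmass}, and obtain
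\[
V\geq V^\circ+\eps\KL(\pi^*,\pi_v)-4\tau\zeta .
\]
Together, these inequalities give $|V-V^\circ|\leq4\tau\zeta$ and $\eps\KL(\pi^*,\pi_v)\leq6\tau\zeta$.
\end{proof}

\end{document}
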